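# Semismooth solution operators: degenerate constraints and a uniform remainder estimate for obstacle problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the implicit function defined by a coercive linear variational inequality with pointwise bounds in Hilbert spaces such as $L^2$ and $H^1_0$. We prove that it is semismooth under compact perturbations of the load, even if finitely many linear constraints are added. No constraint qualification and no maximum principle are required. For symmetric operators with a maximum principle, and without additional constraints, we bound the sum of the squared relative remainders over any $n$ dyadic scales, independently of the load and the obstacles. For the Laplacian on a cube with $L^2$-perturbations the bound is sharp up to a constant. It yields a factorial convergence rate of a globalized semismooth Newton method for a class of control problems and for contractive quasi-variational inequalities with regular obstacle mappings. The rate is mesh-independent for linear finite elements whose stiffness matrix has nonpositive off-diagonal entries.

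**Key words.** Semismoothness, implicit functions, variational inequalities, finite-rank constraints, obstacle problem, mesh independence

**AMS subject classifications.** 47J07, 49J40, 49J52, 49M15

## 1 Introduction

The subject of this paper is the implicit function $f\mapsto y=S(f)$ defined by

$$y\in K,\quad \langle Ay-f,v-y\rangle\ge0\quad\text{for all } v\in K,\qquad K:=\{v\in B:\ \langle\phi_i,v\rangle\le c_i,\ 1\le i\le m\}.\tag{1}$$

Here $A$ is a coercive linear operator on a Hilbert space $V$ of functions, $B\subset V$ is given by pointwise bounds, and $\phi_1,\dots,\phi_m\in V^*$. Obstacle problems and the projections that occur in optimal control have this form.

Semismoothness goes back to [Mif77, QS93] and is the standard route to superlinear convergence of Newton's method for nonsmooth equations, cf. [Ulb11]. Kruse [Kru16] showed that a calm implicit function in a normed space inherits semismoothness from its equation if the partial generalized differentials are uniformly invertible. His motivation was optimal control with an $L^1$-constraint. His work leads to two questions.

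The first concerns invertibility. For finite-rank constraints one can apply [Kru16, Corollaries 1 and 2] to the Lagrange multiplier. Invertibility is then a constraint qualification at the unknown solution. If it fails, the multiplier need not be unique or calm, and it may not exist. We show in Theorem 1 that this does not affect $S$: under compact perturbations of $f$, the solution of (1) is always semismooth, with an explicit generalized derivative.

The second question concerns uniformity. Semismoothness, with or without an order, is a statement about one base point, and it gives no bound on the number of Newton steps that is uniform in the parameter. A remainder estimate that is uniform in the base point would force differentiability. However, one can ask on *how many scales* the remainder is large. Consider the unilateral or bilateral obstacle problem in $H^1_0(\Omega)$, $\Omega\subset\mathbb R^N$ bounded. Let $r\,\omega(r)$ be the largest remainder in the energy norm for perturbations of $L^2$-norm at most $r$. Theorem 2 states that

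$$\sum_{j=1}^n\omega(r_j)^2\le128\sum_{i=1}^n\frac1{\lambda_i}\qquad\text{whenever } r_{j+1}\le \frac{r_j}{2},\tag{2}$$

where $\lambda_1\le\lambda_2\le\dots$ are the Dirichlet eigenvalues. Nothing is assumed about the load, the regularity of the obstacles, the contact set or strict complementarity. For $N\ge3$ and the problems of Section 5 it follows that a globalized Newton method has error at most $(Cn^{-1/N})^n$ after $n$ steps. For the quasi-variational inequalities treated there, this rate is attained up to the value of $C$.

The closest earlier results are due to Christof and Wachsmuth. They prove semismoothness for unilateral problems by pointwise convexity in [CW23a], and for the classical unilateral and bilateral obstacle problems in the energy norm in [CW23b]. The generalized derivatives involved were studied in [RW20]. These results are qualitative and do not include additional constraints. Mesh independence is observed numerically in [CW23a], and superlinear convergence for quasi-variational inequalities is proved in [ACHP24]. Directional differentiability for polyhedric sets is classical [Mig76, Har77], and G. Wachsmuth [Wac19] showed that sets with bounds remain polyhedric when finitely many linear constraints are added. For finite-dimensional solution mappings and degenerate projections we refer to [GO24, DFL26].

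Regarding rates, [HU04] gives mesh-independent linear convergence for superposition operators under a strict complementarity condition, and [ADPS25] gives nonasymptotic sublinear and linear rates. Passing from a summability estimate to a factorial rate is familiar from conjugate gradient and quasi-Newton methods [Win80, RN22]. Square sums over scales are familiar from harmonic analysis [Dor85], where they are controlled on average over the base point.

Section 2 contains the setting. Section 3 treats finite-rank constraints. In Section 4 we prove (2) and its sharpness. Section 5 transfers the estimate to further implicit functions and to Newton's method. Section 6 lists open questions.

We use the following notation. The scalar product and norm of $V$ are $(\cdot,\cdot)$ and $\|\cdot\|$. For $e\in V^*$ and a subspace $L\subset V$, the norm of $e|_L$ is $\|e\|_{L^*}$. Pointwise minima and maxima are $u\wedge v$ and $u\vee v$, and $v^\pm:=(\pm v)\vee0$. We say that $w$ *lies between* $u$ and $v$ iff $u\wedge v\le w\le u\vee v$. The function

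$$u\sqcap v:=u^+\wedge v^+-u^-\wedge v^-$$

lies between $0$ and $u$ and also between $0$ and $v$. It equals $u$ if $u$ lies between $0$ and $v$.

## 2 Variational inequalities with pointwise bounds

**Standing assumption.** *The real Hilbert space $V$ is continuously embedded in $L^2(\Omega)$ for a measure space $\Omega$. Either $V=L^2(\Omega)$ or the embedding is compact. Every $v\in V$ satisfies*

$$v^+\in V\qquad\text{and}\qquad(v^+,v^-)\le0.\tag{3}$$

*The operator $A\in\mathcal L(V,V^*)$ satisfies $\langle Av,v\rangle\ge\alpha\|v\|^2$ with $\alpha>0$.*

*Remark.* Condition (3) means that $(u,v)\le0$ whenever $u\wedge v=0$. It implies $\|v^\pm\|\le\|v\|$. It restricts the scalar product, not the operator $A$.

**Definition 1** (Ideal, box). A subspace $I\subset V$ is an *ideal* iff $v\in I$, $w\in V$ and $|w|\le|v|$ imply $w\in I$. A nonempty closed set $B\subset V$ is a *box* iff it contains every $w\in V$ that lies between two elements of $B$. In particular, boxes are convex.

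**Example 1.** The setting includes the following situations.

- $V=L^2(\Omega)$, or $V=H^1_0(\Omega)$ with $\Omega\subset\mathbb R^N$ bounded and open and $(u,v)=\int\nabla u\cdot\nabla v$. Every nonempty set $\{v:\psi_-\le v\le\psi_+\}$ is a box. The obstacles may be infinite or touch each other, and in $H^1_0$ they may be thin.
- Linear elasticity on a bounded Lipschitz domain with a clamped boundary part and a Signorini condition $v_3\ge\psi$ on a flat contact boundary. The order is componentwise, the scalar product is $\int\nabla u:\nabla v$, and $A$ is the elasticity operator.
- Linear finite elements, ordered by their nodal values. If the stiffness matrix has nonpositive off-diagonal entries, then (3) holds for the scalar product of $H^1_0$.

The next fact is known for Dirichlet spaces, cf. [Anc76].

**Lemma 1.** *The lattice operations are continuous on $V$. The closure of an ideal is an ideal.*

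*Proof.* Let $v_n\to v$. Set $a_n:=v_n^+\wedge v^+$ and $b_n:=v_n^-\wedge v^-$. Boundedness in $V$ and convergence in $L^2$ give $v_n^+,a_n\rightharpoonup v^+$ and $b_n\rightharpoonup v^-$. By (3),

$$(v_n^+,v_n^-)\le(a_n,v_n^-)\le(a_n,b_n)\le(a_n,v^-)+(v^+,b_n)-(v^+,v^-)\to(v^+,v^-),$$

where the third inequality is $(v^+-a_n,v^--b_n)\le0$. Since $\|v_n^+\|^2=(v_n,v_n^+)+(v_n^-,v_n^+)$, we get $\limsup\|v_n^+\|\le\|v^+\|$. Hence $v_n^+\to v^+$, which gives the first claim. If $|w|\le|v|$, then

$$w_n:=|v_n|\wedge w^+-|v_n|\wedge w^-\tag{4}$$

satisfies $|w_n|\le|v_n|\wedge|w|$ and $w_n\to w$. This gives the second claim. □

From now on $B$ is a box and the set $K$ in (1) is nonempty. An equality constraint counts as two inequalities. Problem (1) has a unique solution $S(f)$, and $S:V^*\to V$ is Lipschitz with constant $1/\alpha$, cf. [KS80, Chapter II, Theorem 2.1]. The residual $\mu(f):=f-AS(f)$ satisfies

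$$\langle\mu(f),v-S(f)\rangle\le0\qquad\text{for all }v\in K.\tag{5}$$

**Definition 2** (Generalized derivative of $S$). For $y\in K$ let $J(y):=\{i:\langle\phi_i,y\rangle=c_i\}$ and

$$I(y):=\{v\in V:\ y\pm\varepsilon v\in B\text{ for some }\varepsilon>0\},\qquad L(y):=\overline{\{v\in I(y):\langle\phi_i,v\rangle=0\text{ for }i\in J(y)\}}.$$

For $f,h\in V^*$ let $M(f)h$ be the unique $w\in L(S(f))$ with $\langle Aw-h,v\rangle=0$ for all $v\in L(S(f))$.

*Remark.* 1) The set $I(y)$ is an ideal. By (5), $\mu(f)$ vanishes on $L(S(f))$.

2) For $V=L^2(\Omega)$ and $B=\{\psi_-\le v\le\psi_+\}$, the closure of $I(y)$ is $L^2(\{\psi_-<y<\psi_+\})$. For $V=H_0^1(\Omega)$ and continuous $y,\psi_\pm$ it is $H^1_0(\{\psi_-<y<\psi_+\})$. Thus $M(f)$ solves a linear problem on the inactive set, subject to the active linear constraints. These may be linearly dependent there.

**Definition 3** (Remainder modulus). Let $X,Y$ be normed spaces and $D\subset X$. Let $g:D\to Y$, and let $\partial g:D\rightrightarrows\mathcal L(X,Y)$ have nonempty images. For $\bar x\in D$ and $r>0$ set

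$$\omega_g(\bar x,r):=\frac1r\sup\big\{\|g(x)-g(\bar x)-M(x-\bar x)\|_Y:\ x\in D,\ \|x-\bar x\|_X\le r,\ M\in\partial g(x)\big\}.$$

We call $g$ *semismooth at $\bar x$* iff $\omega_g(\bar x,r)\to0$ for $r\to0$.

For continuous mappings on open subsets of Banach spaces this is the notion of [Ulb11]. The remainder of $S$ splits into a primal and a dual part, as in Strang's lemma.

**Lemma 2.** *Let $f,f'\in V^*$, $d:=S(f')-S(f)$, $e:=\mu(f')-\mu(f)$, $L:=L(S(f'))$ and $R:=d-M(f')(f'-f)$. Then*

$$\|R\|\le\Big(1+\frac{\|A\|}\alpha\Big)\operatorname{dist}(d,L)+\frac1\alpha\|e\|_{L^*}.$$

*If $A$ is the Riesz map of $V$, then $\|R\|^2=\operatorname{dist}(d,L)^2+\|e\|_{L^*}^2$.*

*Proof.* Since $f'-f=Ad+e$, we have $\langle AR,v\rangle=-\langle e,v\rangle$ for all $v\in L$. Let $Q$ be the orthogonal projection onto $L$. Then $R-QR=d-Qd$, and the choice $v=QR$ gives $\alpha\|QR\|\le\|A\|\operatorname{dist}(d,L)+\|e\|_{L^*}$. For the Riesz map we have $\|QR\|=\|e\|_{L^*}$. □

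## 3 Semismoothness without a constraint qualification

### 3.1 Finite-rank corrections

The following lemma takes the place of an invertibility assumption. Truncation keeps the constraint violation inside a subspace on which it can be corrected stably.

**Lemma 3.** *Let $I_n\subset V$ be ideals and $\Psi\in\mathcal L(V,\mathbb R^k)$. Suppose that $v_n\in I_n$ converges strongly (weakly) to $v$ and that $\Psi v=0$. Then there are $\tilde v_n\in I_n\cap\ker\Psi$ that converge strongly (weakly) to $v$.*

*Proof.* All limits in $V$ refer to the chosen mode of convergence. We first note a truncation property:

*If $u_n$ converges to $u$ and $|w|\le|u|$, then $w$ is the limit of a sequence $(w_n)$ with $|w_n|\le|u_n|$ that lies in the closure of the ideal generated by $w$.*

For strong convergence use (4). The same formula works for weak convergence if the embedding is compact, because then $(w_n)$ is bounded in $V$ and converges in $L^2$. For weak convergence in $V=L^2(\Omega)$ take $w_n:=u_nw/u$ on $\{u\ne0\}$ and $w_n:=0$ elsewhere.

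Let $W$ be the subspace of all limits of sequences $(w_n)$ with $w_n\in I_n$. By the truncation property, $W$ is an ideal and each element of $W$ is the limit of a sequence with $w_n\in I_n\cap\overline W$. In particular, we may assume $v_n\in\overline W$. As $\Psi(W)$ is finite-dimensional, $\Psi(\overline W)=\Psi(W)$.

Choose $w^1,\dots,w^l\in W$ whose images form a basis of $\Psi(W)$, and approximations $w_n^i\in I_n\cap\overline W$. The vectors $\Psi w^i_n$ and $\Psi v_n$ lie in $\Psi(W)$ and converge to $\Psi w^i$ and $0$. Hence, for large $n$, we have $\Psi v_n=\sum_i\beta_n^i\Psi w_n^i$ with $\beta_n^i\to0$. Set $\tilde v_n:=v_n-\sum_i\beta_n^iw_n^i$ for these $n$, and $\tilde v_n:=0$ otherwise. □

The next lemma is the polyhedricity property of [Wac19], which we prove in our setting.

**Lemma 4.** *Let $y\in B$, $\mathcal R:=\{w: y+\varepsilon w\in B\text{ for some }\varepsilon>0\}$, $d\in\overline{\mathcal R}$ and $\Psi\in\mathcal L(V,\mathbb R^k)$. Then $d$ is a limit of elements $w\in\mathcal R$ with $\Psi w=\Psi d$.*

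*Proof.* Let $\mathcal D$ be the convex cone of all $w$ that lie between $0$ and $td$ for some $t>0$. If $w$ and $t$ are of this kind and $\mathcal R\ni d_n\to d$, then $w\sqcap td_n\in\mathcal R\cap\mathcal D$ converges to $w$. Thus $\mathcal R\cap\mathcal D$ is dense in $\mathcal D$, and there are $w^1,\dots,w^l\in\mathcal R\cap\mathcal D$ whose images form a basis of $\operatorname{span}\Psi(\mathcal D)$.

For small $\varepsilon>0$ we have $d-\varepsilon\sum_iw^i\in\mathcal D$. Let $u_n\in\mathcal R\cap\mathcal D$ converge to this element. Then $\Psi(d-u_n)=\sum_i\beta_n^i\Psi w^i$ with $\beta^i_n\to\varepsilon$. Since $\mathcal R$ is a convex cone, the elements $u_n+\sum_i\beta_n^iw^i$ have the required properties for large $n$. □

### 3.2 Semismoothness of the solution operator

Given $f\in V^*$, a normed space $X$ and $\iota\in\mathcal L(X,V^*)$, we consider

$$g:X\to V,\qquad g(x):=S(f+\iota x),\qquad\partial g(x):=\{M(f+\iota x)\iota\}.\tag{6}$$

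**Theorem 1** (Semismoothness under finite-rank constraints). *If $\iota$ is compact, then $g$ is semismooth at every point of $X$.*

*Proof.* After changing $f$ we may take the base point $0$. Let $x_n\to0$ with $t_n:=\|x_n\|_X>0$. Write $y,\mu$ for the solution and residual at $f$, and $y_n,\mu_n$ for those at $f+\iota x_n$. Set

$$h_n:=\frac{\iota x_n}{t_n},\qquad d_n:=\frac{y_n-y}{t_n},\qquad e_n:=\frac{\mu_n-\mu}{t_n}=h_n-Ad_n,\qquad L_n:=L(y_n).$$

By Lemma 2 it suffices to show that $\operatorname{dist}(d_n,L_n)+\|e_n\|_{L_n^*}\to0$ along a subsequence. We may therefore assume that $h_n\to h$, $d_n\rightharpoonup d$, $e_n\rightharpoonup e=h-Ad$, and that $J(y_n)=J$ is independent of $n$. Then $J\subset J(y)$, so $\langle\phi_i,d\rangle=0$ for $i\in J$.

Step 1): We show $d_n\to d$ and $e_n\to e$ by the argument of [Mig76, Har77]. By (5), $\langle\mu,d_n\rangle\le0\le\langle\mu_n,d_n\rangle$. Thus $\langle\mu,d\rangle=0$ and $\langle e_n,d_n\rangle\ge0$. Moreover, $d\in\overline{\mathcal R}$ by convexity, and $\langle\phi_i,d\rangle\le0$ for $i\in J(y)$.

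Lemma 4 with $\Psi=(\mu,\phi_1,\dots,\phi_m)$ provides elements $w$ arbitrarily close to $d$ such that $\langle\mu,w\rangle=0$ and $y+\varepsilon w\in K$ for some $\varepsilon>0$. Testing (5) for $\mu_n$ with $y+\varepsilon w$ gives $\varepsilon\langle e_n,w\rangle\le\langle\mu_n,d_n\rangle\to0$. Hence $\langle e,w\rangle\le0$, and so $\langle e,d\rangle\le0$. Consequently,

$$\alpha\|d_n-d\|^2\le\langle h_n-h,d_n-d\rangle-\langle e_n-e,d_n-d\rangle=-\langle e_n,d_n\rangle+\langle e,d\rangle+o(1)\le o(1).$$

Step 2): We treat the primal part. For indices $n,k$ let

$$w_{n,k}:=d_n\sqcap\frac{y_k-y_n}{t_k}.$$

The function $y_n-t_nw_{n,k}$ lies between $y_n$ and $y$, and $y_n+t_kw_{n,k}$ lies between $y_n$ and $y_k$. Hence $w_{n,k}\in I(y_n)$. By Lemma 1, $w_{n,k}\to d\sqcap d_k$ for $n\to\infty$, and $d\sqcap d_k\to d$ for $k\to\infty$. Thus $\operatorname{dist}(d,I(y_n))\to0$. The strong version of Lemma 3 with $\Psi=(\phi_i)_{i\in J}$ yields $\operatorname{dist}(d,L_n)\to0$, hence $\operatorname{dist}(d_n,L_n)\to0$.

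Step 3): We treat the dual part. Choose $v_n\in I(y_n)$ with $\|v_n\|\le1$, $\langle\phi_i,v_n\rangle=0$ for $i\in J$, and $\langle e_n,v_n\rangle\ge\|e_n\|_{L_n^*}-1/n$. Along a subsequence $v_n\rightharpoonup v$. Since $\langle\mu_n,v_n\rangle=0$, we have $\langle\mu,v\rangle=0$.

We now regard $\mu$ as one more constraint. The weak version of Lemma 3 with $\Psi=(\mu,(\phi_i)_{i\in J})$ gives $\tilde v_n\in L_n$ with $\langle\mu,\tilde v_n\rangle=0$ and $\tilde v_n\rightharpoonup v$. As $\mu_n$ vanishes on $L_n$, we get $\langle e_n,\tilde v_n\rangle=0$. By Step 1),

$$\lim\langle e_n,v_n\rangle=\langle e,v\rangle=\lim\langle e_n,\tilde v_n\rangle=0.\qquad\square$$

The theorem applies when the multiplier is badly behaved.

**Example 2.** Let $V=L^2(-1,1)$, $A=\mathrm{id}$ and $K=\{v:0\le v\le1,\ \int v=1\}$. A multiplier $\lambda$ for the integral constraint solves $F(f,\lambda):=\int P_{[0,1]}(f-\lambda)-1=0$, where $P_{[0,1]}$ is the pointwise projection. Let $f(s)=1-s$ for $s<0$ and $f(s)=-s$ for $s>0$. Then $F(f,\lambda)=-\lambda|\lambda|/2$ near $0$, so invertibility fails. The perturbation $\varepsilon\chi_{(0,\varepsilon)}$ has norm $\varepsilon^{3/2}$ and moves the multiplier to $\varepsilon/2$, so calmness fails as well.

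It also covers $L^1$-constraints.

**Example 3.** Let $|\Omega|<\infty$ and $a\le0\le b$. Let $u$ be the $L^2$-projection of $f$ onto a nonempty set

$$\{v:\ a\le v\le b,\ \|v\|_{L^1}\le c_0,\ \langle\phi_i,v\rangle\le c_i\}.$$

In $L^2(\Omega)^2$ consider the pairs $(p,q)$ with $0\le p\le b$, $0\le q\le-a$, $\int(p+q)\le c_0$ and $\langle\phi_i,p-q\rangle\le c_i$. This set has the form (1), and the projection of $(f,-f)$ onto it minimizes $\frac12\|p\|^2+\frac12\|q\|^2-(f,p-q)$. Subtracting $p\wedge q\neq0$ from both components preserves feasibility and lowers this value. Hence the minimizer is $(u^+,u^-)$.

By Theorem 1, $f\mapsto u$ is semismooth under compact perturbations. Its generalized differential is the orthogonal projection onto the functions that vanish where $u\in\{a,0,b\}$ and are annihilated by the active constraints. Here the $L^1$-constraint acts as $v\mapsto\int\operatorname{sign}(u)v$.

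## 4 A uniform remainder estimate

**Definition 4** (Square function). In the setting of Definition 3 and for $\rho\in(0,\infty]$ let

$$\Theta_g(n,\rho):=\sup\Big(\sum_{j=1}^n\omega_g(\bar x,r_j)^2\Big)^{1/2},\qquad\Theta_g(n):=\Theta_g(n,\infty).$$

The supremum is taken over all $\bar x\in D$ and all radii with $r_1\le\rho$ and $0<r_{j+1}\le r_j/2$.

**Standing assumption.** *In Section 4, unless stated otherwise, $K=B$ and $A$ is the Riesz map of $V$. The space $X$ in (6) is a Banach lattice, and $\langle\iota h,v\rangle\ge0$ whenever $h\ge0$ and $v\ge0$.*

Thus (3) is now a maximum principle for $A$. With the adjoint $\iota^*:V\to X^*$ we define

$$\kappa_n:=\sup\Big\{\sum_{i=1}^n\|\iota^*v_i\|_{X^*}^2:\ v_1,\dots,v_n\in V\text{ pairwise orthogonal},\ \|v_i\|\le1\Big\}.$$

For $V=H_0^1(\Omega)$, $X=L^2(\Omega)$ and the natural embedding $\iota$, Ky Fan's maximum principle [Fan49] gives $\kappa_n=\sum_{i\le n}1/\lambda_i$. Since $\lambda_i$ is comparable to $i^{2/N}$,

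$$\kappa_n\asymp1\quad(N=1),\qquad\kappa_n\asymp\log(n+1)\quad(N=2),\qquad\kappa_n\asymp n^{1-2/N}\quad(N\ge3).\tag{7}$$

### 4.1 The estimate

We need an inequality of Lewy–Stampacchia type. Functionals are ordered by their values on nonnegative functions.

**Lemma 5.** *Let $f\in V^*$, $h\in X$ and $d:=S(f+\iota h)-S(f)$. Then*

$$(d^\pm,v)\le\langle\iota h^\pm,v\rangle\qquad\text{for all }0\le v\in V.$$

*If $h\ge0$, then $S(f+\iota h)\ge S(f)$ and $\mu(f+\iota h)\ge\mu(f)$.*

*Proof.* Let $0\le v\le d^+$. Then $S(f)+v$ and $S(f+\iota h)-v$ belong to $B$, so (5) gives $\langle\iota h-Ad,v\rangle\ge0$. With (3) we obtain $(d^+,v)\le(d,v)\le\langle\iota h^+,v\rangle$. By scaling, this holds whenever $0\le v\le kd^+$ with $k>0$.

For general $v\ge0$ put $v_k:=v\wedge kd^+$. By (3), $(kd^+-v_k,v-v_k)\le0$, hence

$$k(d^+,v-v_k)\le(v_k,v-v_k)\le\|v\|^2/4.$$

Therefore $(d^+,v)\le\langle\iota h^+,v\rangle+\|v\|^2/(4k)$, and we let $k\to\infty$. Exchanging the two loads gives the claim for $d^-$.

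If $h\ge0$, the choice $v=d^-$ shows $d^-=0$. The inequality for $d^+$ then states that $\iota h-Ad\ge0$. □

**Theorem 2** (Square function estimate). *For every box $B$, every $f\in V^*$ and every $n\ge1$, the mapping (6) satisfies*

$$\Theta_g(n)^2\le128\,\kappa_n.$$

*Proof.* We may take the base point $0$. Let $r_{j+1}\le r_j/2$ and $\|h_j\|_X\le r_j$ for the indices up to $n$. Put $\hat h_j:=\sum_{i=j}^n|h_i|$ and $\hat h_{n+1}:=0$, so that $\|\hat h_j\|_X\le2r_j$.

Let $(y,\mu)$, $(y_j,\mu_j)$ and $(\overline y_j,\overline\mu_j)$ be the solutions and residuals for the loads $f$, $f+\iota h_j$ and $f+\iota\hat h_j$. Set $\underline y_j:=S(f-\iota\hat h_j)$, $d_j:=y_j-y$ and $L_j:=L(y_j)$. By Lemma 5,

$$\underline y_1\le\dots\le\underline y_{n+1}=y,\qquad\underline y_j\le y_j,\qquad y\le\overline y_j,\qquad\overline\mu_1\ge\dots\ge\overline\mu_{n+1}=\mu,\qquad\overline\mu_j\ge\mu_j.$$

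Call $(z_1,\dots,z_{n+1})\in V^{n+1}$ *admissible* iff $z_{n+1}=0$, the differences $z_j-z_{j+1}$ are pairwise orthogonal, and $\|z_j\|^2\le\langle\iota\hat h_j,z_j\rangle$ for all $j$. We will dominate the remainders by four admissible tuples.

Step 1): Every admissible tuple satisfies

$$\Sigma:=\sum_{j=1}^n\frac{\langle\iota\hat h_j,z_j\rangle}{r_j^2}\le16\,\kappa_n.\tag{8}$$

Indeed, let $a_j:=\langle\iota\hat h_j,z_j\rangle$, $\delta_j:=z_j-z_{j+1}$ and $\sigma_j:=\|\iota^*\delta_j\|_{X^*}/\|\delta_j\|$, with $\sigma_j:=0$ if $\delta_j=0$. Orthogonality gives $\sum_j\sigma_j^2\le\kappa_n$ and $\|\delta_j\|\le\|z_j\|\le\sqrt{a_j}$. Hence $a_j\le2r_j\sum_{i\ge j}\sigma_i\sqrt{a_i}$, and

$$\Sigma\le2\sum_{i=1}^n\sigma_i\frac{\sqrt{a_i}}{r_i}\sum_{j\le i}\frac{r_i}{r_j}\le4\sqrt{\kappa_n}\sqrt\Sigma.$$

Step 2): We construct an admissible tuple $(z_j)$ with

$$\operatorname{dist}(d_j^-,L_j)^2\le\langle\iota\hat h_j,z_j\rangle.\tag{9}$$

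Let $E_j$ be the closure of the ideal $\{v:\underline y_j-\varepsilon|v|\in B\text{ for some }\varepsilon>0\}$, and let $P_j$ be the orthogonal projection onto $E_j$. Since $B$ is a box, $E_1\subset\dots\subset E_{n+1}$. Put $u_j:=y-\underline y_j\ge0$. As $u_1-u_j=\underline y_j-\underline y_1\in E_j$, we have

$$z_j:=u_j-P_ju_j=u_1-P_ju_1.$$

Thus $z_{n+1}=0$ and the differences are pairwise orthogonal. From $z_j^-\le(P_ju_j)^+$ we get $z_j^-\in E_j$, so $0=(z_j,z_j^-)\le-\|z_j^-\|^2$. Hence $z_j\ge0$. Lemma 5 with $h=-\hat h_j$ now gives $\|z_j\|^2=(u_j,z_j)\le\langle\iota\hat h_j,z_j\rangle$, and the tuple is admissible.

Fix $j\le n$ and split $d_j^-=w+q$ with $w:=(d_j^--z_j)^+$ and $q:=d_j^-\wedge z_j$. Since $d_j^-\le u_j$, we have $w\le(P_ju_j)^+$. Thus $w\in E_j$ and $(w,z_j)=0$. By (3), $(w,z_j-q)\le0$, so $(w,q)\ge0$. Lemma 5 and $0\le q\le z_j$ yield

$$\|q\|^2\le(d_j^-,q)\le\langle\iota\hat h_j,q\rangle\le\langle\iota\hat h_j,z_j\rangle.$$

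For (9) it remains to show $w\in L_j$. Choose $v_k\to w$ and $\varepsilon_k>0$ with $\underline y_j-\varepsilon_k|v_k|\in B$. Then $w_k:=w\wedge|v_k|\to w$. The function $y_j-\varepsilon_kw_k$ lies between $\underline y_j-\varepsilon_k|v_k|$ and $y_j$, and $y_j+w_k$ lies between $y_j$ and $y$. Hence $w_k\in I(y_j)$ and $w\in L_j$.

Step 3): We construct an admissible tuple that controls the negative part of $\mu$. Let

$$Z_j:=\{v\in V:\ \langle\overline\mu_j,w\rangle\ge0\text{ for all }w\in V\text{ with }0\le w\le|v|\}.$$

Every $w$ with $0\le w\le|v_1|+|v_2|$ is the sum of $w\wedge|v_1|$ and a function between $0$ and $|v_2|$. This decomposition shows that $Z_j$ is an ideal. It is closed because $w\wedge|v_k|\to w$ if $v_k\to v$ and $0\le w\le|v|$. Moreover, $Z_1\supset\dots\supset Z_{n+1}$. Since $\mu_j$ vanishes on the ideal $L_j$ and $\overline\mu_j\ge\mu_j$, we have $L_j\subset Z_j$.

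For $0\le v\in Z_1$ define

$$\eta(v):=\sup\{-\langle\mu,w\rangle:\ 0\le w\le v\}.$$

The definition of $Z_j$ and $\overline\mu_j\ge\mu$ give

$$0\le\eta(v)\le\langle\overline\mu_j-\mu,v\rangle\qquad\text{for }0\le v\in Z_j.\tag{10}$$

The function $\eta$ is positively homogeneous, and it is additive by the decomposition above. By (10), $\eta(v):=\eta(v^+)-\eta(v^-)$ extends it to a bounded linear functional on $Z_1$.

Let $p_j\in Z_j$ be the Riesz representative of $\eta|_{Z_j}$. It is the orthogonal projection of $p_1$ onto $Z_j$, so the differences are pairwise orthogonal. By (10), $p_{n+1}=0$. From $0\le\eta(p_j^-)=(p_j,p_j^-)\le-\|p_j^-\|^2$ we get $p_j\ge0$.

If $0\le w\le\overline y_j-y$, then $\overline y_j-w\in B$, so $\langle\overline\mu_j,w\rangle\ge0$ by (5). Hence $\overline y_j-y\in Z_j$, and $(\overline y_j-y,p_j)=\eta(\overline y_j-y)\ge0$. Using (10) once more,

$$\|p_j\|^2=\eta(p_j)\le\langle\overline\mu_j-\mu,p_j\rangle=\langle\iota\hat h_j,p_j\rangle-(\overline y_j-y,p_j)\le\langle\iota\hat h_j,p_j\rangle.$$

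Thus $(p_j)$ is admissible.

Step 4): Apply Steps 2) and 3) to $(-B,-f,-h_j)$. This changes the signs of $d_j$ and $\mu$ and leaves $L_j$ and $\hat h_j$ unchanged. We obtain admissible tuples $(z_j')$ and $(p_j')$ with $\operatorname{dist}(d_j^+,L_j)^2\le\langle\iota\hat h_j,z_j'\rangle$ and

$$(p_j',v)=\sup\{\langle\mu,w\rangle:\ 0\le w\le v\}\qquad\text{for }0\le v\in L_j.$$

Substituting $v-w$ for $w$ shows $\langle\mu,v\rangle=(p_j'-p_j,v)$ for these $v$, hence for all $v\in L_j$. Therefore $\|\mu_j-\mu\|_{L_j^*}\le\|p_j\|+\|p_j'\|$. By Lemma 2, the remainder $R_j$ belonging to $h_j$ satisfies

$$\|R_j\|^2\le2\,\langle\iota\hat h_j,\ z_j+z_j'+p_j+p_j'\rangle.$$

Now (8) gives $\sum_j\|R_j\|^2/r_j^2\le128\,\kappa_n$. Taking the supremum over $h_1,\dots,h_n$ completes the proof. □

*Remark.* 1) If $\omega_g(\bar x,r)\ge\varepsilon$ on $n$ dyadic scales, then $\varepsilon^2\le128\,\kappa_n/n$. For compact $\iota$ we have $\kappa_n=o(n)$, as approximation of $\iota^*$ by finite-rank operators shows. The number of such scales is then bounded independently of $\bar x$, $f$ and $B$.

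2) Step 2) remains true if $L_j$ is enlarged. The other steps only use that $L_j$ is a closed ideal on which $\mu_j$ vanishes. The theorem therefore also holds if $L(S(f))$ in Definition 2 is replaced by any larger closed ideal on which $\mu(f)$ vanishes.

3) For the finite element spaces of Example 1 and $X=L^2(\Omega)$, the number $\kappa_n$ is at most that of $H^1_0(\Omega)$. Hence (2) holds on all such meshes with the eigenvalues of the continuous problem.

### 4.2 Sharpness

**Theorem 3.** *Let $\Omega=(0,1)^N$, $V=H^1_0(\Omega)$, $X=L^2(\Omega)$ and $f=0$. There is $c>0$, depending only on $N$, with the following property. For every $n$ there is $\psi\in C_c^\infty(\Omega)$ such that $B=\{v\ge\psi\}$ yields $\Theta_g(n)^2\ge c\,\kappa_n$.*

*Proof.* For an open cube $D$ let $W(D)\subset H_0^1(D)$ be the sum of the spaces $H^1_0$ of its $2^N$ dyadic children. Fix $0\le b\in C_c^\infty(\Omega)$ that is positive at the center of $\Omega$. Then $c_0:=\operatorname{dist}(b,W(\Omega))/\|\Delta b\|_{L^2}>0$.

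Take the $n$ largest dyadic subcubes of $\Omega$, breaking ties arbitrarily. Label them $D_1,\dots,D_n$ so that their side lengths satisfy $s_1\le\dots\le s_n$. Let $b_j$ be the rescaled copy of $b$ on $D_j$ with $\|\Delta b_j\|_{L^2}=1$. For $\tau\in(0,1/2)$ set

$$\psi:=-\sum_{i=1}^n\tau^ib_i,\qquad y_j:=-\sum_{i=j}^n\tau^ib_i,\qquad h_j:=-\Delta y_j,\qquad r_j:=2\tau^j.$$

Then $g(0)=0$, $g(h_j)=y_j$ and $\|h_j\|_{L^2}\le r_j$.

For $v\in I(y_j)$, the function $|v|$ is bounded by a multiple of $\sum_{i<j}b_i$. Each $D_i$ with $i<j$ is disjoint from $D_j$ or contained in a child of $D_j$. Hence $v|_{D_j}\in W(D_j)$, and scaling gives $\operatorname{dist}(b_j,L(y_j))\ge c_0s_j$.

Since $\tau^{-j}y_j\to-b_j$ for $\tau\to0$, Lemma 2 yields $\omega_g(0,r_j)\ge c_0s_j/4$ for all $j$ if $\tau$ is small. The $i$-th largest dyadic cube has side length at least $\frac12i^{-1/N}$, so the claim follows from (7). □

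The uniformity of Theorem 2 does not extend to the setting of Theorem 1.

**Example 4.** Let $V=\mathbb R^{n+1}$ be Euclidean with coordinates $v_0,\dots,v_n$. Let $X=\mathbb R$ and $\langle\iota x,v\rangle=xv_0$, so that $\kappa_n=1$. Take $f=-(0,2,4,\dots,2^n)$ and

$$K=\{v:\ 0\le v_j\le2^j\text{ for }j\ge1,\ v_0=v_1+\dots+v_n\}.$$

Then $g(0)=0$. For $1\le k\le n$ the point $v=g(2^{k+2}-2)$ has $v_j=2^j$ for $1\le j\le k$ and $v_j=0$ for $j>k$, with multiplier $2^{k+1}$. Here $L(v)=\{0\}$, so $\omega_g(0,2^{k+2})\ge1/4$. Hence $\Theta_g(n)^2\ge n/16$.

## 5 Implicit functions and Newton's method

### 5.1 Implicit functions

The computation behind [Kru16, Corollary 1] preserves the square function.

**Lemma 6.** *Let $X,Y,Z$ be normed spaces, and equip $X\times Y$ with the sum norm. Let $F$ map a subset of $X\times Y$ to $Z$ and have a generalized derivative $\partial F$. Let $g:D\to Y$, $D\subset X$, be Lipschitz with constant $\Lambda$ and satisfy $F(x,g(x))=0$. Suppose that for all $x\in D$ and $(M_X,M_Y)\in\partial F(x,g(x))$ the operator $M_Y$ is invertible with $\|M_Y^{-1}\|\le C$. Let $\partial g(x)$ consist of the operators $-M_Y^{-1}M_X$. Then*

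$$\Theta_g(n)\le C(1+\Lambda)\,\Theta_F(n).$$

*Proof.* With $w=(x,g(x))$ and $\bar w=(\bar x,g(\bar x))$ we have

$$g(x)-g(\bar x)+M_Y^{-1}M_X(x-\bar x)=-M_Y^{-1}\big[F(w)-F(\bar w)-(M_X,M_Y)(w-\bar w)\big].$$

Hence $\omega_g(\bar x,r)\le C(1+\Lambda)\,\omega_F(\bar w,(1+\Lambda)r)$. □

**Example 5.** Let $A_0$, $M_0$ and $g_0$ denote the objects of Section 4. Let $A=A_0+\iota P$ be coercive, where $P\in\mathcal L(V,X)$, for instance a convection term. The mapping (6) for $A$ is Lipschitz and solves $F(x,y):=y-g_0(x-Py)=0$. We have $\Theta_F\le\max\{1,\|P\|\}\,\Theta_{g_0}$ and $M_Y=\mathrm{id}+M_0\iota P$.

Let $L$ be the subspace that defines $M_0$. The equation $M_Yw=z$ means that $v:=w-z\in L$ and that $Av+\iota Pz$ vanishes on $L$. By the Lax–Milgram lemma, $\|M_Y^{-1}\|\le1+\|\iota P\|/\alpha$. In the same way, $M_Y^{-1}M_0\iota$ is the differential in (6). Thus Theorem 2 holds for $A$, with $128$ replaced by a constant that depends only on $\alpha$, $\|\iota\|$ and $\|P\|$.

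### 5.2 Rate of convergence

Let $F:Y\to Z$ act between Banach spaces, and let $H:Y\to Y$ be a step that reduces the residual. We use the globalization of [ACHP24] with exact solves.

> **Algorithm GSSN: Globalized semismooth Newton method**
>
> Data: $y_0\in Y$.
> **for** $k=0,1,2,\dots$ **do**
>  Choose $M_k\in\partial F(y_k)$ and set $\tilde y_k:=y_k-M_k^{-1}F(y_k)$;
>  **if** $\|F(\tilde y_k)\|_Z\le\|F(H(y_k))\|_Z$ **then** $y_{k+1}:=\tilde y_k$ **else** $y_{k+1}:=H(y_k)$;
> **end**

**Theorem 4.** *Suppose that there are $\bar y\in Y$, $C_1,C_2,C_3>0$ and $\gamma\in[0,1)$ such that for all $y\in Y$ every $M\in\partial F(y)$ is invertible and*

$$\|y-\bar y\|_Y\le C_1\|F(y)\|_Z,\quad\|F(y)\|_Z\le C_2\|y-\bar y\|_Y,\quad\|M^{-1}\|\le C_3,\quad\|F(H(y))\|_Z\le\gamma\|F(y)\|_Z.$$

*Let $\rho:=C_1\|F(y_0)\|_Z>0$, and let $\ell\ge1$ be an integer with $\gamma^\ell\le1/2$. Then*

$$\|y_n-\bar y\|_Y\le\rho\,\Big(C_1C_2C_3\sqrt{\ell/n}\ \Theta_F(n,\rho)\Big)^n\qquad\text{for all }n\ge1.$$

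*If $F$ is semismooth at $\bar y$, then $y_n\to\bar y$ q-superlinearly.*

*Proof.* Put $r_k:=C_1\|F(y_k)\|_Z\ge\|y_k-\bar y\|_Y$. If $r_k=0$, all later iterates equal $\bar y$. Otherwise $\|\tilde y_k-\bar y\|_Y\le C_3\,\omega_F(\bar y,r_k)\,r_k$, and so

$$r_{k+1}\le\min\{\gamma,\ C_1C_2C_3\,\omega_F(\bar y,r_k)\}\,r_k.$$

As $r_k$ is comparable to $\|y_k-\bar y\|_Y$, this proves the last claim. Splitting the indices into residue classes modulo $\ell$ gives $\sum_{k<n}\omega_F(\bar y,r_k)^2\le\ell\,\Theta_F(n,\rho)^2$. The inequality of arithmetic and geometric means finishes the proof. □

In the two applications below, $A$ is the Riesz map of $V$. The first is the control problem

$$\min_{u\in K}\ \tfrac12\|Tu-z\|_Z^2+\tfrac\nu2\|u\|^2,$$

where $Z$ is a Hilbert space, $z\in Z$, $T\in\mathcal L(V,Z)$ and $\nu>0$. Its solution is $S(T^*\bar y/\nu)$, where $\bar y$ solves the dual equation, cf. [Wac25],

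$$F(y):=y-z+TS(T^*y/\nu)=0,\qquad\partial F(y):=\{\mathrm{id}+TM(T^*y/\nu)T^*/\nu\}.$$

We take $H(y):=y-F(y)/C_2^2$ with $C_2:=1+\|T\|^2/\nu$.

**Corollary 1** (Optimal control).

*(a) If $T$ is compact, then Algorithm GSSN converges q-superlinearly from every $y_0$, for every nonempty $K$ of the form (1).*

*(b) If $K=B$ and $T^*=\iota T_0$ with $X,\iota$ as in Section 4 and $T_0\in\mathcal L(Z,X)$, then*

$$\|y_n-\bar y\|_Z\le(C\kappa_n/n)^{n/2}\,\|F(y_0)\|_Z,$$

*where $C$ depends only on $\nu$ and on upper bounds for $\|T\|$ and $\|T_0\|$.*

*Proof.* The mappings $S$ and $M(f)$ are monotone and nonexpansive. Hence $F$ and its differentials are strongly monotone with constant $1$ and Lipschitz with constant $C_2$. This gives $C_1=C_3=1$ and

$$\|F(y-tF(y))\|_Z^2\le(1-2t+C_2^2t^2)\|F(y)\|_Z^2\qquad\text{for }t>0,$$

so we can take $\gamma^2=1-C_2^{-2}$. Part (a) follows from Theorem 4 and from Theorem 1 with $\iota=T^*/\nu$. In (b), Theorem 2 gives $\Theta_F(n)\le\nu^{-1}\|T\|\|T_0\|\sqrt{128\kappa_n}$. □

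By the splitting of Example 3, part (a) includes $L^2$-controls with an $L^1$-constraint. Part (b) includes $H^1_0$-controls with pointwise bounds, the type of problem studied in [CW23a, CW23b], whenever $T$ extends continuously to $L^2(\Omega)$.

The second application is the quasi-variational inequality

$$y\in\Phi(y)+B,\qquad\langle Ay-f,v-y\rangle\ge0\quad\text{for all }v\in\Phi(y)+B.\tag{11}$$

In the setting of Section 4, suppose that

- $\Phi:V\to V$ is Fréchet differentiable, $\|\Phi'(y)\|\le\gamma<1$ for all $y$, and $\Phi'$ is Lipschitz with constant $\Lambda_1$;
- $A\Phi=\iota G$, where $G:V\to X$ is Lipschitz with constant $\Lambda_2>0$.

Then (11) is equivalent to $y=H(y):=\Phi(y)+g(-G(y))$. Let $Q_y$ be the orthogonal projection onto $L(g(-G(y)))$, and set

$$F(y):=y-H(y),\qquad\partial F(y):=\{\mathrm{id}-(\mathrm{id}-Q_y)\Phi'(y)\}.$$

**Corollary 2** (Quasi-variational inequalities). *Under these assumptions (11) has a unique solution $\bar y$, and Algorithm GSSN satisfies*

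$$\|y_n-\bar y\|\le\big(C(1+\kappa_n)/n\big)^{n/2}\qquad\text{for all }n\ge1,$$

*where $C$ depends only on $\gamma$, $\Lambda_1$, $\Lambda_2$ and an upper bound for $\|F(y_0)\|$.*

*Proof.* With the metric projection $P_B$ we have $H(y)=A^{-1}f-(\mathrm{id}-P_B)(A^{-1}f-\Phi(y))$. Since $\mathrm{id}-P_B$ is nonexpansive, $H$ is a contraction with constant $\gamma$. Thus Theorem 4 applies with $C_1=C_3=1/(1-\gamma)$ and $C_2=1+\gamma$.

The remainder of $H$ is the sum of a remainder of $g$ and of $(\mathrm{id}-Q_y)[\Phi(y)-\Phi(\bar y)-\Phi'(y)(y-\bar y)]$. Hence

$$\omega_F(\bar y,r)\le\Lambda_1r/2+\Lambda_2\,\omega_g(-G(\bar y),\Lambda_2r),$$

and the same holds at every base point. Theorem 2 gives $\Theta_F(n,\rho)\le\Lambda_1\rho+\Lambda_2\sqrt{128\kappa_n}$. □

*Remark.* Let $V=H^1_0(\Omega)$ and $X=L^2(\Omega)$. By (7), the methods of Corollaries 1(b) and 2 reach accuracy $\varepsilon$ within $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ steps. The same bound holds on all finite element spaces of Example 1, provided the constants named in the corollaries stay bounded and $\gamma$ stays away from $1$. Each step uses exact evaluations of $S$.

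For $N\ge3$ the rate in Corollary 2 is attained. For $N=2$ it is attained up to the logarithm in (7).

**Example 6.** Let $\Omega=(0,1)^N$, $V=H^1_0(\Omega)$, $X=L^2(\Omega)$ and $f=0$. Choose $n+1$ disjoint cubes in $\Omega$ of side length $3s$ with $s\ge c\,n^{-1/N}$. Let $D_0,\dots,D_n$ be the concentric cubes of side length $s$. Let $b_j\ge0$ be the first Dirichlet eigenfunction of $D_j$, extended by zero, with $\|b_j\|=1$.

Cutting off a product of sines gives a smooth function $\tilde b_j$, supported in the larger cube, that equals $b_j$ on $D_j$. By scaling, $\|\tilde b_j\|\le C_0$ and $\|\Delta\tilde b_j\|_{L^2}\le C_0/s$ with $C_0=C_0(N)$. With $\theta:=s/(4C_0)$ define

$$\Phi(y):=2\theta\sum_{j=1}^n(y,b_{j-1})\,\tilde b_j,\qquad B:=\Big\{v\in\sum_{j=0}^nH^1_0(D_j):\ v\ge b_0-\sum_{j=1}^n\theta^jb_j\Big\}.$$

The assumptions of Corollary 2 hold with $\gamma=\Lambda_2=1/2$ and $\Lambda_1=0$. The projection onto $B$ decouples over the cubes. Since $-\Delta b_j\ge0$ in $D_j$, we find

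$$H(y)=b_0\ \text{ on }D_0,\qquad H(y)=\big(2\theta(y,b_{j-1})-\theta^j\big)^+b_j\ \text{ on }D_j,\quad j\ge1.$$

In particular, $(\bar y,b_j)=\theta^j$.

Start at $y_0=0$, where $\|F(y_0)\|=1$. We claim that $(y_k,b_j)=0$ for $j\ge k$. Suppose this holds for some $k$, and let $j\ge k+1$. Then $H(y_k)$ and $P_B(-\Phi(y_k))$ vanish on $D_j$. The latter fact gives $Q_{y_k}b_j=b_j$. Since

$$\tilde y_k=H(y_k)+(\mathrm{id}-Q_{y_k})\Phi(\tilde y_k-y_k),$$

both candidates for $y_{k+1}$ are orthogonal to $b_j$. This proves the claim. Therefore

$$\|y_n-\bar y\|\ge\theta^n\ge(c'n^{-1/N})^n$$

with $c'>0$ depending only on $N$.

## 6 Conclusion

For the variational inequalities considered here, semismoothness under compact perturbations needs no constraint qualification. Under a maximum principle and without additional constraints, the remainders obey a spectral bound that is independent of the load and the obstacles, and this bound controls the number of Newton steps.

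Two questions remain open. We do not know whether a uniform estimate holds for $K=B$ and general coercive operators, which would cover elasticity and meshes without the sign condition. Also, Theorem 3 shows that the square function estimate is sharp in every dimension, but we have matching bounds for Newton's method only for $N\ge3$.
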